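# Multi-Domain Causal Representation Learning via Minibatch Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support invariance asks only that each stable latent keep the same minimum and maximum in every domain. Its theory concerns population extremes, while training compares the extremes of minibatches. We ask what the minibatch penalty identifies, and show that it identifies more. On random box supports, the population penalty needs a number of domains linear in the latent dimension $d$. The normalized minibatch penalty recovers every stable latent exactly from two domains, at every batch size of at least two. For dependent latents we find a sharp threshold. Suppose each stable latent has mass at least of order $x^r$ within distance $x$ of its endpoints. Then $k$ generic domains guarantee identification in the large-batch limit if and only if $k>\min\{r,(d+1)/2\}$. For $k>r$, a log-concave domain and Gaussian perturbations, a batch size polynomial in $d$ suffices. All results hold under polynomial mixing.

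## 1 Introduction

Causal representation learning seeks to recover the latent variables behind unlabelled observations. Data from several domains help, because some latents stay stable while others shift. Domains are usually far scarcer than samples, so it matters how many a method needs.

Ahuja, Mansouri and Wang (2023), henceforth AMW, proposed a very weak notion of stability: a stable latent keeps its range, although its distribution may change. Under polynomial mixing, they identify the stable latents from $2^{d+1}$ suitably placed domains, or from $d+1$ domains with polytope supports. They train with a *Min–Max penalty*, the squared difference between the extremes of a learned latent in different domains.

Their theorems use the extremes of the support, and their algorithm uses the extremes of a batch. Do the two identify the same thing? They do not. The expected batch penalty contains the sampling variance of the extremes. This variance is small only for latents with sharp edges, and few directions can have sharp edges. The term vanishes as the batch grows, but it still determines which zeros of the population penalty are selected.

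**Contributions.** We first treat independent latents. On AMW's random-box benchmark, the batch penalty needs two domains and the population penalty needs linearly many (Theorems 2 and 3). We then allow dependent latents and non-convex supports, and determine the exact number of domains needed (Theorems 4 and 5). Theorem 6 gives a polynomial batch size. The main tool is a packing bound for the directions in which a sample maximum concentrates.

## 2 Related Works

AMW is the closest work, and Table 1 compares the guarantees. Yao et al. (2025) develop a general invariance framework, in which it is an assumption that dependence on the other latents breaks the invariance. Few-domain guarantees exist under stronger hypotheses. Wang et al. (2022) use invariant covariances and labels. Shrestha and Fu (2025) use an invariant joint law and block independence. Lee et al. (2026) use logarithmically many interventions in a linear model. Our general results assume no invariant moments or distributions. Pham (2000) and Wang and Jordan (2021) exploit the boundary within a single domain, assuming independent sources or independent supports.

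Minibatch losses are known to have different minimizers from their population versions, usually as a defect (Bellemare et al., 2017). Xu et al. (2024) show that stochastic gradient dynamics can favour invariant solutions in matrix sensing. Our effect lies in the expected objective itself.

Our packing bound uses the outer parallel body, as in Dudley (1974) and Bronshtein and Ivanov (1975). It is a probabilistic relative of the volume-sensitive cap bound of Arya et al. (2020). Variance bounds for sample maxima go back to Moriguti (1951), and the case $B=2$ of our Lemma 1 follows from Plackett (1947).

**Table 1.** Guarantees for range invariance under polynomial mixing. $B$ is the batch size and $\mathcal U$ is the set of unstable latents.

| Penalty | Latents | Domains $k$ | Identification |
|---|---|---|---|
| Population | A dominating pair per orthant | $2^{d+1}$ | Block affine (AMW) |
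| Population | Diverse polytopes | $d+1$ | Block affine (AMW) |
| Population | General, generic interventions | $k>(d+1)/2$, sharp | Block affine (Theorems 4, 5) |
| Population | Random boxes | $k\le c\lvert\mathcal U\rvert$ | Fails (Theorem 3) |
| Any $B\ge2$ | Independent, including boxes | $2$ | Component-wise (Theorem 2) |
| $B\to\infty$ | General, generic interventions | $k>\min\{r,(d+1)/2\}$, sharp | Block affine (Theorems 4, 5) |

## 3 Multi-Domain Representation Learning with Batch Extremes

**Problem statement.** There are $k\ge2$ domains. In domain $j$ we observe $x=g(z)$, where $z=z^{(j)}\in\mathbb R^d$ is bounded. The coordinates split into nonempty sets $\mathcal S$ (stable) and $\mathcal U$ (unstable). An autoencoder $(f,h)$ satisfies $h\circ f(x)=x$ on the supports of all domains and outputs $\hat z=f(x)$.

**Assumption 1 (Polynomial mixing).** The map $g$ is a polynomial whose coefficient matrix on the distinct monomials has full column rank. The support of $z^{(1)}$ has nonempty interior.

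**Constraint 1 (Polynomial decoder).** The decoder is a polynomial of the same degree as $g$, and the image of the encoder has nonempty interior.

**Theorem 1 (Ahuja, Mahajan, Wang and Bengio, 2023).** *Under Assumption 1 and Constraint 1, $\hat z=Az+c$ with $A$ invertible.*

Conversely, every invertible affine map of $z$ is realized by such an autoencoder. The learner designates a block $\hat{\mathcal S}$ of coordinates as stable, and we write
$$\hat z_{\hat{\mathcal S}}=Dz_{\mathcal S}+Fz_{\mathcal U}+c_{\hat{\mathcal S}}.$$
The goal is $F=0$. We take $|\hat{\mathcal S}|=|\mathcal S|$ until Section 4.

**The batch penalty.** Draw $B$ independent samples from each domain, independently across domains. Let $M_B^{(j)}(a)$ and $m_B^{(j)}(a)$ be the largest and smallest values of $a^\top z$ in batch $j$. The expected Min–Max penalty of the feature $a^\top z$ is
$$L_B(a)=\sum_{p\ne q}\mathbb E\Big[\big(M_B^{(p)}-M_B^{(q)}\big)^2+\big(m_B^{(p)}-m_B^{(q)}\big)^2\Big],$$
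summed over ordered pairs. For $B=\infty$ we use the extremes of the supports, so AMW's constraint is $L_\infty(a)=0$. Put $\Psi_B^{(j)}=(\mathbb EM_B^{(j)},\mathbb Em_B^{(j)})$. Independence gives
$$L_B=\sum_{p\ne q}\big\|\Psi_B^{(p)}-\Psi_B^{(q)}\big\|^2+2(k-1)\sum_p\big(\operatorname{Var}M_B^{(p)}+\operatorname{Var}m_B^{(p)}\big).\tag{1}$$

Shrinking $\hat z$ drives the penalty to zero, so its scale must be fixed. Write $\operatorname{Cov}_{\rm pool}$ for covariance under the equal-weight mixture of the domains.

**Constraint 2 (Normalization).** $I\preceq\operatorname{Cov}_{\rm pool}(\hat z_{\hat{\mathcal S}})\preceq\kappa I$. Here $\kappa$ is any constant at least as large as the condition number of $\operatorname{Cov}_{\rm pool}(z_{\mathcal S})$.

A *$B$-minimizer* is an autoencoder that minimizes $\sum_{i\in\hat{\mathcal S}}L_B(a_i)$ under Constraints 1 and 2, where the $a_i$ are the rows of $A$. One exists because the feasible set of matrices $[D\ F]$ is nonempty and compact.

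### 3.1 Independent Latents

**Assumption 2 (Independent latents).** In each domain the latents are independent, with bounded, symmetric, unimodal densities. Each stable latent is uniform on the same interval in all domains. Each unstable latent has different supports in some two domains.

**Theorem 2 (Two domains, any batch size).** *Under Assumptions 1 and 2, let $k\ge2$ and $2\le B<\infty$. For every $B$-minimizer, $\hat z_{\hat{\mathcal S}}$ equals the standardized $z_{\mathcal S}$ up to permutation, signs and translation.*

AMW's independent benchmark is the following *random box model*. All latents are independent within a domain, and the stable ones are uniform on $[0,1]$. Each unstable latent is uniform between two endpoints drawn uniformly from $[-5,5]$. We take these draws to be independent across latents and domains. Assumption 2 then holds almost surely.

**Theorem 3 (The population penalty needs linearly many domains).** *There is an absolute constant $c>0$ such that the following holds in the random box model. If $k\le c|\mathcal U|$, then with probability at least $1-e^{-c|\mathcal U|}$ some $\infty$-minimizer has a coordinate in $\hat{\mathcal S}$ that depends only on $z_{\mathcal U}$.*

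All proofs are in the Appendix. On the same distributions, comparing batches of size two succeeds where comparing the exact ranges fails.

### 3.2 General Distributions

We now drop independence. The law of the stable latents may also change across domains.

**Assumption 3 (Edge exponent $r$).** The latents have a bounded density in domain 1. There are $r\ge1$, $c_0>0$ and intervals $[l_i,u_i]$ such that, in every domain and for every $i\in\mathcal S$, we have $z_i\in[l_i,u_i]$ and
$$\mathbb P(z_i\le l_i+x)\ge c_0x^r,\qquad \mathbb P(z_i\ge u_i-x)\ge c_0x^r\qquad(0\le x\le u_i-l_i).$$

Marginal densities bounded below on their intervals give $r=1$. Densities that vanish linearly at the endpoints give $r=2$.

For $j\ge2$, let $z^{(j)}=\Phi_j(\theta_j,\omega)$. The intervention parameter $\theta_j$ ranges over an open Euclidean set $\Theta_j$. The variable $\omega$ has a fixed law with full support on a compact metric space $\Omega_j$. Both $\Phi_j$ and its derivative in $\theta_j$ are jointly continuous. Write $\theta=(\theta_2,\dots,\theta_k)$.

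**Assumption 4 (Interventions can shift and stretch).** For each $j\ge2$, each $\theta_j$ and each $a$ with $a_{\mathcal U}\ne0$, there are parameter directions $\alpha,\beta$ such that $\varphi=a^\top\Phi_j$ satisfies the following at $\theta_j$:

1. $\partial_\alpha\varphi(\omega)=1$ for all $\omega$.
2. $\partial_\beta\varphi(\omega^+)>\partial_\beta\varphi(\omega^-)$ whenever $\omega^+$ maximizes $\varphi$ and $\omega^-$ minimizes it.

**Example 1 (Affine drift).** Let $v=v^{(j)}$ have any compact support not contained in a hyperplane. Set $z_{\mathcal S}=v_{\mathcal S}$ and $z_{\mathcal U}=v_{\mathcal U}+\Delta v+\mu$, where $\theta_j=(\Delta,\mu)$ makes $v\mapsto z$ invertible. Then $a^\top z=b^\top v+a_{\mathcal U}^\top\mu$ with $b=a+\Delta^\top a_{\mathcal U}\neq0$. Assumption 4 holds with $\alpha=(0,a_{\mathcal U}/\|a_{\mathcal U}\|^2)$ and $\beta=(a_{\mathcal U}b^\top,0)$. No causal graph is needed, and the drift can be arbitrarily small.

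**Example 2 (Imperfect interventions with switching mechanisms).** Order the latents with the stable ones first. For $i\in\mathcal U$ let
$$z_i=q_i(z_{<i},\xi)+\mu_i+\sigma_i\varrho_i,\qquad\sigma_i>0.$$
The $q_i$ are $C^1$, and the finite-valued variable $\xi$ selects the mechanisms of each sample. The noises $\varrho_i$ are bounded, nonconstant, and independent of one another and of $(z_{\mathcal S},\xi)$.

Let $i$ be the last index with $a_i\ne0$. Take $\alpha=a_i^{-1}\partial_{\mu_i}$ and $\beta=\partial_{\sigma_i}$. Then $\partial_\alpha\varphi=1$, and $\partial_\beta\varphi=a_i\varrho_i$ is largest at $\omega^+$ and smallest at $\omega^-$. This covers AMW's synthetic dynamic-SCM benchmark, with $r=1$.

**Theorem 4 (Sufficiency).** *Suppose Assumptions 1, 3 and 4 hold and*
$$k>\min\{r,(d+1)/2\}.$$
*For Lebesgue-almost every $\theta$, the following statements hold.*

1. *As $B\to\infty$, $\|F\|\to0$ uniformly over $B$-minimizers, while $D$ and $D^{-1}$ stay bounded.*
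2. *If $r=1$ and $z^{(1)}_{\mathcal S}$ has support $\prod_i[l_i,u_i]$, every limit point of $D$ is a scaled permutation matrix.*
3. *If $k>(d+1)/2$, every $\infty$-minimizer has $F=0$.*

The threshold has a simple explanation. The batch maximum of a stable latent fluctuates by at most about $t=B^{-1/r}$. By (1), any competitor must be equally concentrated. We show that such directions are covered by $O(Bt)=O(t^{1-r})$ balls of radius $O(\sqrt t)$. They therefore behave like a set of dimension at most $2(r-1)$, whatever $d$ is. Each further domain imposes two equations, so no unstable direction survives when $2(k-1)>2(r-1)$.

**Theorem 5 (Necessity).** *Let $2\le k\le\min\{r,(d+1)/2\}$. There is a model satisfying Assumptions 1, 3 and 4, a nonempty open set of parameters $\theta$, and $\varepsilon_0>0$ with the following property. For each such $\theta$ and every $1\le B\le\infty$, some $B$-minimizer has $\|F\|\ge\varepsilon_0$.*

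Theorem 4 does not say how large the batch must be. When one domain is log-concave, polynomial size is enough.

**Theorem 6 (Polynomial batch size).** *Suppose Assumptions 1 and 3 hold, $k>r$, and $z^{(1)}$ is log-concave. Generate domains $2,\dots,k$ as in Example 1, with all entries of the $(\Delta,\mu)$ independent $N(0,\sigma^2)$, where $\sigma\le1$. Let $K\ge2$ bound $d$, $\kappa$, $1/c_0$, $1/\sigma$, $\|z^{(1)}\|$ and all $\|v^{(j)}\|$. Suppose $z^{(1)}$ and each $v^{(j)}$ have covariance at least $I/K$.*

*There is $C=C(k,r)$ such that, for each finite $B\ge K^C$, with probability at least $1-1/K$ over the drifts, every $B$-minimizer has $\|F\|\le1/K$.*

## 4 Learning with Batch Extremes

AMW select the largest $\hat{\mathcal S}$ whose invariance constraint is feasible. The batch penalty is never zero, but its decay rate serves the same purpose.

**Corollary 1.** *Under the hypotheses of Theorem 4, for almost every $\theta$, the minimal penalty multiplied by $B^{2/r}$ stays bounded if $|\hat{\mathcal S}|\le|\mathcal S|$. It tends to infinity if $|\hat{\mathcal S}|>|\mathcal S|$.*

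Our guarantees concern global minimizers of the normalized penalty, averaged over fresh batches. We do not analyse optimization and report no experiments. AMW's implementation does not impose Constraint 2 and uses the ten most extreme values in a batch. Its weak results with two domains therefore concern a different objective.

## 5 Conclusions

The sampling variance in the Min–Max penalty is itself a source of identification. With it, the number of domains needed is bounded in terms of the sharpness of the stable latents' edges, independently of the dimension. Two generic domains suffice when the stable marginal densities are bounded below. Whether the minimizers can be found efficiently remains open.

# Appendix

## A Theorems and Proofs

### A.1 Proof of Theorem 2

Put $c_B=12B/\big((B+1)^2(B+2)\big)\le1$.

**Lemma 1.** *Let $Y$ be bounded with a symmetric unimodal density, and let $M$ be the maximum of $B\ge2$ independent copies. Then $\operatorname{Var}M\ge c_B\operatorname{Var}Y$, with equality exactly when $Y$ is uniform.*

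*Proof.* Centre $Y$, and let $\psi(x)$ be its $(1+x)/2$ quantile. The function $\psi$ is odd and increasing, and is convex on $[0,1)$. So $\chi(x)=\psi(x)/x$ is nonnegative and nondecreasing on $(0,1)$.

The variable $M$ has the law of $\psi(X)$, where $X$ has density $p(x)=B2^{-B}(1+x)^{B-1}$ on $[-1,1]$. We have $\nu:=\mathbb EX=(B-1)/(B+1)$ and $\operatorname{Var}X=c_B/3$. Put $p_\pm(x)=p(x)\pm p(-x)$. Both functions are positive on $(0,1)$. With all integrals over $(0,1)$,
$$\operatorname{Var}Y=\int\chi^2x^2,\qquad\mathbb EM^2=\int\chi^2x^2p_+,\qquad(\mathbb EM)^2=\Big(\int\chi xp_-\Big)^2\le\nu\int\chi^2xp_-.$$
The last step is Cauchy–Schwarz, using $\int xp_-=\nu$. Hence
$$\operatorname{Var}M-c_B\operatorname{Var}Y\ge\int\chi^2xP,\qquad P=xp_+-\nu p_--c_Bx,\qquad\int xP=0.$$

The binomial theorem gives
$$P(x)=2^{1-B}\sum_{i\text{ odd}}\binom Bi\big(i-\nu(B-i)\big)x^i-c_Bx.$$
The factor $i-\nu(B-i)$ increases with $i$, and the last term only lowers the first coefficient. So for some $i_0$ the coefficients of $P$ are nonpositive below degree $i_0$ and nonnegative from there on. Thus $P(x)/x^{i_0}$ is nondecreasing. Since $\int xP=0$, it vanishes at some $x_0\in(0,1)$. Therefore
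$$\int\chi^2xP=\int\big(\chi^2-\chi(x_0)^2\big)xP\ge0.$$
Equality in Cauchy–Schwarz forces $\chi$ to be constant, which means that $Y$ is uniform. A uniform $Y$ attains equality. ∎

Now fix $a\ne0$. In domain $j$, $a^\top z$ is symmetric unimodal, because that class is closed under convolution (Wintner, 1938). Let its mean and variance be $\mu_j$ and $s_j^2$, and let $\bar\mu$ be the average of the $\mu_j$. By symmetry, the two batch extremes have equal variances and $\Psi_B^{(j)}=(\mu_j+w_j,\mu_j-w_j)$ for some $w_j$. Equation (1) and Lemma 1 give
$$\begin{aligned}L_B(a)&\ge4(k-1)c_B\sum_js_j^2+4k\sum_j(\mu_j-\bar\mu)^2+2\sum_{p\ne q}(w_p-w_q)^2\\&\ge4k(k-1)c_B\operatorname{Var}_{\rm pool}(a^\top z).\end{aligned}$$
Equality holds throughout exactly when $a^\top z$ is uniform on one common interval in all domains.

If $a$ has at least two nonzero entries, then $a^\top z$ has a density continuous on $\mathbb R$, so it is not uniform. A single unstable latent has no common support. Equality therefore holds exactly for multiples of a stable latent.

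Constraint 2 gives each row pooled variance at least one. The total penalty is thus at least $4k(k-1)c_B|\mathcal S|$, and the standardized $z_{\mathcal S}$ attains this value. Every row of a minimizer is consequently a standardized stable latent up to sign. These latents are distinct because the covariance is nonsingular. ∎

### A.2 Proof of Theorem 3

Let $u=|\mathcal U|$. For $i\in\mathcal U$, collect the centres of its $k$ intervals into one vector and their half-widths into another. Project both onto $\mathbf 1^\perp\cong\mathbb R^{k-1}$, obtaining $c_i$ and $w_i$. For $a$ supported on $\mathcal U$,
$$L_\infty(a)=0\iff\sum_ia_ic_i=0\ \text{ and }\ \sum_i|a_i|w_i=0.$$

A half-width has a triangular density, so the $w_i$ are i.i.d., centred and log-concave. Every open half-space bounded by a hyperplane through the origin then has probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.4). Half-spaces have VC dimension at most $k$. Their empirical frequencies therefore have expected uniform error $O(\sqrt{k/u})$. For small $c$, the bounded-differences inequality shows that, with probability at least $1-e^{-cu}$, each such half-space contains at least $u/4\ge k$ of the $w_i$. Work on this event.

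Let $V\subset\mathbb R^u$ consist of the values of polynomials of degree below $k$ at $u$ distinct points. It has dimension $k$, and its nonzero vectors have at most $k-1$ zero entries. For a unit vector $v\in V$ and any $\lambda\ne0$, some $i$ therefore has $v_i\ne0$ and $\lambda^\top w_i>0$. Hence
$$\lambda\mapsto\sum_i|v_i|e^{\lambda^\top w_i}$$
is coercive with positive definite Hessian. Its minimizer $\lambda(v)$ is even in $v$, and is continuous by the implicit function theorem.

Set $a_i(v)=v_ie^{\lambda(v)^\top w_i}$. This map is odd, continuous and nowhere zero. The first-order condition says that $\sum_i|a_i(v)|w_i=0$. By the Borsuk–Ulam theorem, the odd map $v\mapsto\sum_ia_i(v)c_i$ from a $(k-1)$-sphere to $\mathbb R^{k-1}$ has a zero.

The resulting feature depends only on $z_{\mathcal U}$ and has zero penalty. Standardize it and append $|\mathcal S|-1$ standardized stable latents. The pooled covariance is the identity, so this is an $\infty$-minimizer. ∎

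### A.3 Directions with Concentrated Maxima

This subsection concerns domain 1 only. Define
$$Q_B(t)=\{a:\|a\|=1,\ \operatorname{Var}M_B^{(1)}(a)\le t^2\}.$$
A set is *$\rho$-separated* if its points are more than $\rho$ apart. The closed balls of radius $\rho$ around a maximal $\rho$-separated subset of a set cover that set.

**Lemma 2 (Separating caps).** *Let $a_1,\dots,a_N$ be unit vectors and let $H\subset\bigcap_i\{x:a_i^\top x\le y_i\}$ be closed and convex. For $0<\tau<\delta$, put $H_i=\{x\in H:a_i^\top x\ge y_i-\tau\}$. If the $a_i$ are $\sqrt{2\tau/\delta}$-separated, the sets $H_i+\delta a_i$ are disjoint and lie in the shell*
$$\{x:\delta-\tau\le\operatorname{dist}(x,H)\le\delta\}.$$

*Proof.* Suppose $x+\delta a_i=x'+\delta a_l$ with $x\in H_i$ and $x'\in H_l$. Then
$$\delta\|a_i-a_l\|^2=a_i^\top(x'-x)+a_l^\top(x-x')\le2\tau,$$
so $i=l$. The distance from $x+\delta a_i$ to $H$ is at most $\delta$. It is at least $a_i^\top x+\delta-y_i\ge\delta-\tau$. ∎

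**Lemma 3.** *Suppose $\|z^{(1)}\|\le R$ and its density is at most $\bar p$. There is $C=C(d,R,\bar p)$ such that, for all finite $B$ and $0<t<1/C$, every $C\sqrt t$-separated subset of $Q_B(t)$ has at most $CBt$ elements.*

*Proof.* We use the quantitative Helly theorem of Bárány, Katchalski and Pach (1982). It states that if every $2d$ or fewer members of a finite family of convex sets in $\mathbb R^d$ intersect in volume at least $v$, then the whole family intersects in volume at least $c_dv$, where $c_d>0$.

Let $a_1,\dots,a_N\in Q_B(t)$ be separated, and let $h_i=\mathbb EM_B^{(1)}(a_i)$. Set $\delta=1$, $\tau=4\sqrt d\,t$ and $y_i=h_i+\tau/2$. Let $H$ be the intersection of the ball of radius $R$ with all the half-spaces $\{a_l^\top x\le y_l\}$. By Chebyshev's inequality,
$$\mathbb P\big(|M_B^{(1)}(a_l)-h_l|>\tau/2\big)\le1/(4d)\quad\text{for every }l.$$

Fix $i$. The cap $H_i$ is the intersection of the ball, those $N$ half-spaces, and $\{a_i^\top x\ge h_i-\tau/2\}$. The batch point that maximizes $a_i^\top z$ misses any one of these sets with probability at most $1/(4d)$. It therefore lies in the intersection $J$ of any $2d$ or fewer of them with probability at least $1/2$. A union bound over the batch gives $1/2\le B\bar p\operatorname{vol}J$. By quantitative Helly,
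$$\operatorname{vol}H_i\ge c_d/(2B\bar p).$$

For large $C$, Lemma 2 applies. Surface area is monotone under inclusion of convex bodies, so the shell has volume at most $\tau$ times the area of the sphere of radius $R+1$. It contains $N$ disjoint translated caps, which gives $N\le CBt$. ∎

For log-concave laws the constants can be made polynomial.

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $z^{(1)}$ be log-concave with covariance at least $I/K$, where $K\ge d$. Let $B\ge3$, $t>0$ and $s=CK^3t\log B<1$. Then every $\sqrt s$-separated subset of $Q_B(t)$ has at most $Bs$ elements.*

*Proof.* Centre $z^{(1)}$, and write $P$ for its law and $p$ for its density. An isotropic log-concave density is at least $e^{-C_0d}$ times its supremum on the ball of radius $1/9$, for an absolute $C_0$ (Lovász and Vempala, 2007, Theorem 5.14). The same bound therefore holds for $p$ on the ball of radius $\rho_0=1/(9\sqrt K)$.

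Let $\epsilon>0$ and $\|y\|\le\epsilon\rho_0$. Any $x$ is a convex combination of $(1+\epsilon)x-y$ and $y/\epsilon$, with weight $\epsilon/(1+\epsilon)$ on the latter. Log-concavity gives $p(x)\ge e^{-C_0d\epsilon}p((1+\epsilon)x-y)$. Integrating over a Borel set $J$, with $C_1=C_0+1$, we obtain
$$P\big((1+\epsilon)J-y\big)\le e^{C_1d\epsilon}P(J).\tag{2}$$

Take separated $a_1,\dots,a_N\in Q_B(t)$ with $N\le B$. Put $h_i=\mathbb EM_B^{(1)}(a_i)\ge0$ and $T_i(y)=P(a_i^\top z\ge y)$. Chebyshev's inequality gives
$$BT_i(h_i-4t)\ge15/16,\qquad\big(1-T_i(h_i+4t)\big)^B\ge15/16.$$
The second bound implies $BT_i(h_i+4t)\le1/15$. So $T_i$ drops by more than a factor $e$ over this interval of length $8t$. Since $T_i$ is log-concave,
$$T_i(y_i)\le1/(15B^2)\quad\text{for }y_i=h_i+4t+8t\log B.$$
Let $H=\bigcap_i\{a_i^\top x\le y_i\}$ and $\tau=8t(1+\log B)$. Then $0\in H$. Since $N\le B$, each cap has $P(H_i)\ge(15/16-1/15)/B\ge1/(2B)$.

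Set $\delta=\rho_0/d$ and $\eta=2\tau/\delta$. We have $d\eta\le288K^3t\log B<s$ for large $C$, so Lemma 2 applies. By (2), the disjoint sets $J_i=(H_i+\delta a_i)/(1+1/d)$ each have mass at least $e^{-C_1}/(2B)$.

The convex set $H'=\{x:\operatorname{dist}(x,H)\le\delta-\tau\}$ contains the ball of radius $\delta/2$. Hence $(1+\eta)H'$ contains every point within $\tau$ of $H'$. Up to a null set, all the $J_i$ therefore lie in $(1+\eta)H''\setminus H''$, where $H''=H'/(1+1/d)$. By (2) with $y=0$, this set has mass at most $e^{C_1d\eta}-1\le e^{C_1}d\eta$. Thus
$$N\le2e^{2C_1}Bd\eta\le Bs$$
for large $C$. Since $Bs<B$, no separated set has $B$ elements. The restriction $N\le B$ therefore lost nothing. ∎

### A.4 Proof of Theorem 4 and Corollary 1

**Lemma 5 (Two equations per domain).** *Under Assumption 4, fix $j\ge2$, $\theta_j^*\in\Theta_j$ and a unit vector $a^*$ with $a^*_{\mathcal U}\ne0$. There are relatively compact open neighbourhoods $V$ of $a^*$ and $W_j$ of $\theta_j^*$, and constants $C,B_0$, such that*
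$$\operatorname{Leb}\{\theta_j\in W_j:\|\Psi_B^{(j)}(a;\theta_j)-y\|\le\rho\}\le C\rho^2$$
*for all $a\in V$, $y\in\mathbb R^2$, $\rho>0$ and $B_0\le B\le\infty$.*

*Proof.* Take $\alpha,\beta$ from Assumption 4 at $(a^*,\theta_j^*)$. They are linearly independent, because $\partial_\alpha\varphi$ is a nonzero constant and $\partial_\beta\varphi$ is not constant. Write $\varphi^*$ for $\varphi$ at this point.

By compactness, the sets of maximizers and minimizers of $\varphi^*$ have open neighbourhoods $O^+$ and $O^-$ with the following property. For some $\gamma,\Lambda>0$ and all nearby $(a,\theta_j)$,
$$\partial_\beta\varphi(\omega)-\partial_\beta\varphi(\omega')\ge2\gamma\ \text{ on }O^+\times O^-,\qquad|\partial_\beta\varphi|\le\Lambda\ \text{ on }\Omega_j.$$
Choose $\zeta>0$ such that $\varphi^*\le\max\varphi^*-3\zeta$ outside $O^+$ and $\varphi^*\ge\min\varphi^*+3\zeta$ outside $O^-$. Put $\eta=\min\{1/2,\gamma/(16\Lambda)\}$. Shrink $V$ and $W_j$ until $|\varphi-\varphi^*|<\zeta$ and $|\partial_\alpha\varphi-1|\le\eta$ throughout. Take $W_j$ to be a parallelepiped with $\alpha$ and $\beta$ among its edge directions.

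Since $\omega$ has full support, with probability tending to one the batch meets both $\{\varphi^*>\max\varphi^*-\zeta\}$ and $\{\varphi^*<\min\varphi^*+\zeta\}$. On this event, all batch maximizers of $\varphi$ lie in $O^+$ and all batch minimizers lie in $O^-$, simultaneously over $V\times W_j$. The batch range then has slope at least $2\gamma$ in direction $\beta$. Off the event, its slope is at least $-2\Lambda$.

Let $G_1=\mathbb Em_B^{(j)}$ and $G_2=\mathbb E(M_B^{(j)}-m_B^{(j)})$. For large $B$ we obtain these bounds on difference quotients:

- Along $\alpha$, those of $G_1$ are at least $1/2$, and those of $G_2$ lie in $[-2\eta,2\eta]$.
- Along $\beta$, those of $G_1$ lie in $[-\Lambda,\Lambda]$, and those of $G_2$ are at least $\gamma$.

The bounds pass to the limit $B=\infty$. For two points of $W_j$ that differ by $x\alpha+x'\beta$, the increments satisfy
$$|\Delta G_1|+\frac{2\Lambda}{\gamma}|\Delta G_2|\ge\frac{|x|}2-\Lambda|x'|+\frac{2\Lambda}\gamma\big(\gamma|x'|-2\eta|x|\big)\ge\frac{|x|}4+\Lambda|x'|.$$
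The set in the lemma therefore meets each plane parallel to $\alpha,\beta$ in a set of diameter $O(\rho)$. Fubini's theorem completes the proof. ∎

We now prove that, for almost every $\theta$ and every $\varepsilon\in(0,1)$,
$$B^{2/r}\inf\{L_B(a):\|a\|=1,\ \|a_{\mathcal U}\|\ge\varepsilon\}\longrightarrow\infty.\tag{3}$$

**Step 1: localization.** Around each $(a^*,\theta^*)$ with $\|a^*\|=1$ and $a^*_{\mathcal U}\ne0$, choose $V\times W$ on which Lemma 5 holds for all $j\ge2$. Here $V$ is open in the sphere and $W=\prod_jW_j$. Countably many such products cover all these pairs. For fixed $\theta$ and $\varepsilon$, finitely many of them cover the compact set of directions in (3). It suffices to show that $B^{2/r}\inf_VL_B\to\infty$ for almost every $\theta\in W$.

On $V\times W$, the functions $\Psi_B^{(j)}$ and $L_B$ are Lipschitz in $a$, uniformly in $B$, because the latents are uniformly bounded.

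**Step 2: the case $k>r$.** Fix an integer $n\ge1$, let $B$ be large, and put $t=nB^{-1/r}$. If $L_B(a)\le t^2$, then (1) gives $a\in Q_B(t)$ and $\|\Psi_B^{(j)}(a)-\Psi_B^{(1)}(a)\|\le t$ for all $j$.

By Lemma 3, $Q_B(t)\cap V$ is covered by $O(Bt)$ balls of radius $O(\sqrt t)$ with centres in $V$. The centres depend only on domain 1, so they do not depend on $\theta$. If some $a\in V$ has $L_B(a)\le t^2$, then some centre $a'$ satisfies
$$\|\Psi_B^{(j)}(a';\theta_j)-\Psi_B^{(1)}(a')\|=O(\sqrt t)\qquad(j=2,\dots,k).$$
By Lemma 5, these $\theta$ lie in a set of measure
$$O(Bt)\cdot O(t)^{k-1}=O(n^kB^{1-k/r}).$$
This is summable over powers of two. Applying Borel–Cantelli for each $n$ proves the required divergence along powers of two.

To cover all batch sizes, let $B\le B'\le2B$ and $h=\mathbb EM_B^{(1)}(a)$. Equation (1) gives $\mathbb E(M_B^{(j)}-h)^2\le L_B(a)$ for every $j$. A batch of size $B'$ is the union of two batches of size $B$, possibly overlapping. Hence $\mathbb E(M_{B'}^{(j)}-h)^2\le2L_B(a)$. The same argument applies to minima, so
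$$L_{B'}(a)\le16k^2L_B(a).$$
Every interval $[B,2B]$ contains a power of two, and (3) follows.

**Step 3: the case $k>(d+1)/2$.** Cover $V$ by $O(\rho^{-(d-1)})$ balls of radius $\rho$ with centres in $V$. By Lemma 5 with $B=\infty$, the parameters for which $L_\infty$ has a zero in $V$ lie in a set of measure $O(\rho^{2(k-1)-(d-1)})$. Let $\rho\to0$ and use the countable cover from Step 1.

For almost every $\theta$, we get $L_\infty(a)>0$ whenever $a_{\mathcal U}\ne0$. Also, $L_B\to L_\infty$ pointwise by bounded convergence, and uniformly on the sphere by the common Lipschitz bound. This proves (3). Since rescaled stable latents are feasible and have zero population penalty, it also proves part 3.

**Step 4: minimizers.** For $i\in\mathcal S$ and the coordinate vector $e_i$, Assumption 3 gives
$$\mathbb E\big(u_i-M_B^{(j)}(e_i)\big)^2\le\int_0^\infty2xe^{-Bc_0x^r}dx=\Gamma(1+2/r)(c_0B)^{-2/r}.\tag{4}$$
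The same bound holds at $l_i$. Let $\lambda$ be the least eigenvalue of $\operatorname{Cov}_{\rm pool}(z_{\mathcal S})$. The block $\lambda^{-1/2}z_{\mathcal S}$ and each of its sub-blocks satisfy Constraint 2 and have penalty $O(B^{-2/r})$.

The matrix $\operatorname{Cov}_{\rm pool}(z)$ is positive definite because domain 1 has a density. Constraint 2 therefore bounds the singular values of $[D\ F]$, and hence its row norms, above and away from zero. Since $L_B$ is homogeneous of degree two, (3) forces $F\to0$ along any feasible sequence with penalty $O(B^{-2/r})$.

This proves part 1. If $|\hat{\mathcal S}|>|\mathcal S|$, then $F\to0$ along any subsequence contradicts the lower bound on the singular values. This proves Corollary 1.

**Step 5: individual latents.** Assume the hypotheses of part 2. Let normalized rows $a_B$ of $B$-minimizers converge to $a^*$ along a subsequence. Then $a^*_{\mathcal U}=0$, and $a_B\in Q_B(t)$ with $t=C/B$. Put $h_B=\mathbb EM_B^{(1)}(a_B)$. Chebyshev's inequality and a union bound show that the slab $\{|a_B^\top z-h_B|\le2t\}$ has mass at least $3/(4B)$ in domain 1.

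The numbers $h_B$ tend to the maximum of $a^{*\top}z$ over the box $\prod_i[l_i,u_i]$. Suppose $a_i^*$ and $a_l^*$ are both nonzero, with $i\ne l$. On the part of the slab inside the support, $z_l$ is then within $o(1)$ of an endpoint. Integrating over $z_i$ first shows that this part has volume $o(t)$. Its mass is therefore $o(1/B)$, a contradiction.

So each row of a limit of $D$ has exactly one nonzero entry. The limit is invertible by part 1, which proves part 2. ∎

### A.5 Proof of Theorem 5

Let $n=2k-1\le d$ and $\mathcal S=\{1\}$, and take any $g$ satisfying Assumption 1. Write $z=(z',z'')$ with $z'\in\mathbb R^n$. In domain $j$ let
$$z'=T_j\omega+c_j,$$
where $\omega$ is uniform on the unit ball. Fix $T_1=I$ and $c_1=0$. For $j\ge2$, the parameters are an invertible $T_j$ with first row $e_1^\top$ and a vector $c_j$ with first entry zero. The coordinates of $z''$, if any, are uniform and independent of one another and of $z'$. Their locations and scales are free parameters for $j\ge2$.

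Assumption 4 holds by Example 2 when $a''\ne0$, and by Example 1 otherwise. The density of $z_1$ is proportional to $(1-z_1^2)^{k-1}$, so Assumption 3 holds for every $r\ge k$.

Put $\Sigma_j=T_jT_j^\top$. By rotational symmetry, the laws of $b^\top z'$ in all $k$ domains are determined by
$$\Lambda_\theta(b)=\big((b^\top\Sigma_jb)_{j=1}^k,\ (b^\top c_j)_{j=2}^k\big)\in\mathbb R^n.$$
Choose $\theta^*$ with
$$\Sigma_j=I+\tfrac12\big(e_{j-1}e_n^\top+e_ne_{j-1}^\top\big),\qquad c_j=e_{k+j-2}\qquad(2\le j\le k).$$
Take $T_j$ to be the lower Cholesky factor of $\Sigma_j$, whose first row is $e_1^\top$.

Then $\Lambda_{\theta^*}(e_n)=\Lambda_{\theta^*}(e_1)$. The derivative of $\Lambda_{\theta^*}$ at $e_n$ has rows $2e_n$, $2e_n+e_{j-1}$ and $e_{k+j-2}$, which form a basis. By the implicit function theorem, for all $(b,\theta)$ near $(e_1,\theta^*)$ there is $\tilde b$ with
$$\|\tilde b-e_n\|<1/4,\qquad\Lambda_\theta(\tilde b)=\Lambda_\theta(b).$$

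Fix a small $\varepsilon\in(0,1/4)$ and a small neighbourhood of $\theta^*$. Let $a=(a',a'')$ be the row of a $B$-minimizer, with sign chosen so that $a_1\ge0$. If $\|a_{\mathcal U}\|<\varepsilon\|a\|$, apply the last display to $b=a'/\|a\|$ and set $\tilde a=(\|a\|\tilde b,a'')$.

The features $\tilde a^\top z$ and $a^\top z$ have the same law in every domain. So $\tilde a$ is also feasible and minimizing, and $\|\tilde a_{\mathcal U}\|\ge\frac34\|a\|$. In either case some minimizer has $\|F\|\ge\varepsilon\|a\|$. Constraint 2 bounds $\|a\|$ below uniformly near $\theta^*$, which gives $\varepsilon_0$. ∎

### A.6 Proof of Theorem 6

Write $X\lesssim Y$ if $X\le K^{C}Y$ for some $C=C(k,r)$. The pooled covariance is at least $I/(kK)$. Feasible rows therefore have norm at most $\sqrt k\,K$, and (4) shows that the minimal penalty is $\lesssim B^{-2/r}$.

Suppose a minimizer has $\|F\|>1/K$. Then the unstable part of some row has norm at least $K^{-3/2}$. Normalizing that row gives a unit vector $a$ with
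$$\|a_{\mathcal U}\|\ge\varepsilon:=k^{-1/2}K^{-5/2},\qquad L_B(a)\le t^2,\qquad t:=K^{C'}B^{-1/r},$$
for a suitable $C'=C'(k,r)$.

Take $s$ from Lemma 4. We have $s<1$ once $B$ exceeds a large enough power of $K$. The deterministic set $\{a\in Q_B(t):\|a_{\mathcal U}\|\ge\varepsilon\}$ is covered by at most $Bs$ balls of radius $\sqrt s$ centred in it.

By Markov's inequality, all the drifts have norm $\lesssim1$ outside an event of probability $1/(2K)$. The maps $\Psi_B^{(j)}$ then have Lipschitz constants $\lesssim1$ in $a$. Failure therefore requires that some centre $a$ satisfy
$$\|\Psi_B^{(j)}(a)-\Psi_B^{(1)}(a)\|\le\rho\qquad(j=2,\dots,k),\tag{5}$$
for a deterministic $\rho\lesssim\sqrt s$.

Fix a centre $a$ and a domain $j\ge2$. As in Example 1, $a^\top z=b^\top v+a_{\mathcal U}^\top\mu$, where $b\sim N(a,\sigma^2\|a_{\mathcal U}\|^2I)$ is independent of $\mu$. The expected batch range is a norm $w(b)$. For an independent copy $v'$ of $v$, and with $b$ fixed,
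$$w(b)\ge\mathbb E|b^\top(v-v')|\ge\frac{\mathbb E\big(b^\top(v-v')\big)^2}{2K\|b\|}\ge\frac{\|b\|}{K^2}.$$

Condition (5) confines $w(b)$ to a fixed interval $[y,y+4\rho]$ with $y\ge0$. By radial scaling, $b$ then lies within distance $4K^2\rho$ of the convex set $\{w\le y\}$, and outside its interior. Every convex set in $\mathbb R^d$ has standard Gaussian surface area at most $4d^{1/4}$ (Ball, 1993). Integrating over parallel sets bounds the probability of this event by
$$\frac{16d^{1/4}K^2\rho}{\sigma\varepsilon}\lesssim\rho.$$

Given $b$, condition (5) also confines $a_{\mathcal U}^\top\mu$ to an interval of length $2\rho$. This has probability $\lesssim\rho$. The drifts are independent across domains, so (5) has probability $\lesssim\rho^{2(k-1)}\lesssim s^{k-1}$.

Summing over the centres gives a probability
$$\lesssim Bs^k\lesssim B^{1-k/r}(\log B)^k.$$
Since $k>r$, this is at most $1/(2K)$ for all $B\ge K^C$ when $C=C(k,r)$ is large enough. The total failure probability is at most $1/K$. ∎
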